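# Clients in Line: The Information Cost of a Good Client Order in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

To remove privacy noise, FedCEO stacks the models of $K$ clients and shrinks their singular values after a Fourier transform along the client axis. This transform needs the clients in an order, and clients have none. We determine how much the order can help and how rare the helpful orders are. For arbitrary models of any dimension, almost every order is within a constant factor of the worst one. At most a fraction $(eK/m)^{-\Omega(m)}$ of the orders gain a large factor $m$, and this exponent is optimal. Thus $m\log(eK/m)$ nats spent on choosing the order are worth at most a factor $O(m)$ in noise variance, up to a constant factor in the error. The same law holds for the tensor nuclear norm with gain $\sqrt m$. Finally, an order chosen by an $(\epsilon,\delta)$-differentially private rule with small $\delta$ gains at most a factor $O(e^{8\epsilon})$, however many clients there are.

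## 1 Introduction

In differentially private federated learning, each client adds noise to its model before uploading it. FedCEO (Li et al., 2025) repairs some of the damage at the server. It stacks the noisy parameter matrices into a $d\times h\times K$ tensor and applies the truncated tensor SVD (T-tSVD). This operation takes a discrete Fourier transform across the clients and soft-thresholds the singular values at each frequency. The intended benefit is that similar clients correct each other's noise.

The Fourier transform treats its input as a time series, while the clients of a round form a random set. Suppose half of them hold a matrix $A$ and the others hold $-A$. If the two groups alternate, the whole signal lies in one frequency and the other $K-1$ can be discarded. In a typical order the same signal is spread over all frequencies. The errors can differ by a factor of order $K$. This leads to our question: *how much must the server know about its clients to stack them in a good order?*

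**Contributions.** We answer this question with no assumption on the rank, spectrum or distribution of the models.

1. We prove that gaining a factor $m$ over the worst order requires $\Omega(m\log(eK/m))$ nats, once $m$ exceeds an absolute constant (Theorem 3.1). A matching example is given in Proposition 3.3. We obtain the corresponding law for the tensor nuclear norm and the average Fourier rank (Corollary 3.2).
2. We transfer the law to the estimation error of FedCEO and of every rule that modifies singular values in the Fourier domain (Theorem 4.1). This gives a trade-off between utility, privacy and information about the order (Corollary 4.3).
3. We show that private sorting gains at most a factor exponential in its privacy budget, and that an exponential gain is possible (Theorem 4.2).

### 1.1 Related Work

The t-SVD is due to Kilmer and Martin (2011). The work closest to ours is Zheng et al. (2022). They showed that permuting slices can greatly change the result of tensor recovery, and proposed ordering the slices along a minimum Hamiltonian cycle. We know of no earlier bound on the proportion of good orders. Our order-free benchmark is a two-sided form of the shared representations used by Jain et al. (2021) and Shen et al. (2023).

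Random combinations of matrices are related to common row and column subspaces by the theorem of Flanders (1962) and by the noncommutative Khintchine inequalities (Lust-Piquard and Pisier, 1991; Pisier and Ricard, 2017; Cadilhac, 2019). Those results describe generic or average behavior. Our subject is the far lower tail under a permutation. The standard tool there is Talagrand's (1995) convex distance inequality. However, our functional is not convex, and the correct exponent contains a factor $\log(eK/m)$ that a dimension-free tail does not supply.

We borrow several ideas. Lemma A.1 is a regularized operator scaling (Gurvits, 2004; Garg et al., 2020), based on the matrix equation of Helton et al. (2007). Revealing coordinates one at a time under an entropy budget follows Marton (1986). The fourth-moment estimate in Lemma B.1 is an elementary case of Pisier and Xu (1997). Our extremal example is the Dirac comb of Donoho and Stark (1989). The main new step is to reveal the clients in decreasing order of their scaled size. This turns the problem into a bound on a sum of nonnegative terms, each of which is expensive in entropy to suppress.

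## 2 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm, $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$, and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for singular values. For an orthogonal projection $P$, let $P^\perp=I-P$. Logarithms are natural. The symbols $c,c_0,c_1,C'$ denote positive absolute constants, and $c,C'$ may change between occurrences.

### 2.1 Differential Privacy in Federated Learning

We study one server step. Client $k\in[K]$ holds a fixed model $W_k\in\mathbb R^{d\times h}$, where $n:=\max(d,h)\ge2$. It uploads
$$W'_k=W_k+sG_k,$$
where the $G_k$ have independent standard Gaussian entries. Put $\bar W=\frac1K\sum_kW_k$ and $X_k=W_k-\bar W$.

A mechanism $\mathcal A$ is user-level $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal A(D)\in\mathcal S]\le e^\epsilon\Pr[\mathcal A(D')\in\mathcal S]+\delta$$
for every event $\mathcal S$ and all lists $D,D'$ of client datasets that differ in one entry. If the models are clipped to distance $C$ from a common public starting point, each upload is $\rho$-zero-concentrated DP with $\rho=2C^2/s^2$ (Bun and Steinke, 2016).

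### 2.2 Client Orders

An *order* is a bijection $\pi:[K]\to\mathbb Z_K$. With $\omega=e^{-2\pi\mathrm i/K}$, the Fourier slices are
$$F_j(W,\pi)=\frac1{\sqrt K}\sum_k\omega^{j\pi(k)}W_k,\qquad j\in\mathbb Z_K .$$
The slice $F_0=\sqrt K\,\bar W$ does not depend on the order. For $j\neq0$ we have $F_j(W,\pi)=F_j(X,\pi)$.

**Definition 2.1 (Information in an order).** A distribution $\mu$ on orders carries $\mathrm{KL}(\mu)$ nats, where $\mathrm{KL}(\mu)$ is its relative entropy with respect to the uniform distribution. For $1\le m\le K$, put
$$\Lambda_m=m\log(eK/m).$$

The distribution $\mu$ may depend on the true models. For example, selecting one of $N$ uniformly random orders, by any criterion, carries at most $\log N$ nats. Note that $\Lambda_m\le K$.

### 2.3 Low-rankness

For $\lambda>0$, define
$$\phi_\lambda(M)=\sum_i\min\{\sigma_i(M)^2,\lambda^2\}=\min_L\big\{\lambda^2\operatorname{rank}L+\|M-L\|^2\big\}.\tag{1}$$
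The second equality follows from the Eckart–Young theorem.

**Definition 2.2 (Spectral cost and shared-subspace cost).** Let
$$T_\lambda(\pi)=\frac1K\sum_j\phi_\lambda\big(F_j(X,\pi)\big),$$
$$H_\lambda=\min_{P,Q}\Big\{\lambda^2(\operatorname{rank}P+\operatorname{rank}Q)+\frac1K\sum_k\|P^\perp X_kQ^\perp\|^2\Big\},$$
where $P,Q$ range over orthogonal projections on $\mathbb R^d$ and $\mathbb R^h$.

Theorem 4.1 shows that $T_\lambda(\pi)$ is, up to constants, the order-dependent part of FedCEO's error. The quantity $H_\lambda$ involves no order. It is small when the clients deviate from their mean mainly through a few shared input and output directions. It is nondecreasing in $\lambda$, and
$$H_{\lambda/\sqrt m}\ge H_\lambda/m\qquad(m\ge1).\tag{2}$$

## 3 Main Result

### 3.1 The Cost of a Good Order

**Theorem 3.1 (Cost of a good order).** There are absolute constants $c_0,c_1\in(0,1)$ such that the following hold for all models, all $\lambda>0$ and all integers $1\le m\le K$.

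(a) Every order satisfies $H_{\lambda/\sqrt K}\le T_\lambda(\pi)\le H_\lambda$.

(b) If $\mathrm{KL}(\mu)\le c_0\Lambda_m$, then
$$\mathbb E_{\pi\sim\mu}T_\lambda(\pi)\ge c_1H_{\lambda/\sqrt m}.$$

(c) The fraction of orders with $T_\lambda(\pi)<c_1H_{\lambda/\sqrt m}$ is at most $(eK/m)^{-c_0m}$.

*Proof.* See Appendix B.1. ∎

### 3.2 Analysis

By (a) and (2), two orders differ by at most a factor $K$. Part (c) with $m=1$ places almost every order at the bad end of this range, where $T_\lambda(\pi)\asymp H_\lambda$. In a typical order, the only structure that lowers the cost is a shared subspace.

Now take $m$ to be a larger constant. For each fixed $a$, all but a fraction $K^{-a}$ of the orders are within a factor $O_a(1)$ of the worst. By (b), trying polynomially many random orders and keeping the best improves the expected cost by only a constant factor. This is so even if the server can score each order against the true models.

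The theorem also applies to the regularizer itself. For $0\le p<2$, let
$$N_p(\pi)=\frac1K\sum_j\sum_i\sigma_i\big(F_j(W,\pi)\big)^p,\qquad 0^0:=0 .$$
Then $\sqrt K\,N_1$ is the tensor nuclear norm used in FedCEO, and $N_0$ is the average rank of the Fourier slices.

**Corollary 3.2 (Tensor nuclear norm and rank).** For $0\le p<2$ and integers $1\le m\le K$, the fraction of orders with
$$N_p(\pi)<c_1\,m^{p/2-1}\max_{\pi'}N_p(\pi')$$
is at most $(eK/m)^{-c_0m}$.

*Proof.* See Appendix B.2. ∎

### 3.3 On the Sharpness

**Proposition 3.3.** Let $m$ be an even divisor of $K$. Let $m/2$ clients hold a matrix $A$, let $m/2$ hold $-A$, and let the rest hold $0$. Then at least a fraction $(eK/m)^{-2m}$ of the orders satisfy
$$T_\lambda(\pi)=H_{\lambda/\sqrt m}\quad\text{for all }\lambda>0,$$
and these orders also satisfy $N_p(\pi)\le c_1^{-1}m^{p/2-1}\max_{\pi'}N_p(\pi')$.

Consequently, for even divisors $m\ge2/c_1$ of $K$,
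$$\sup_W\ \Pr_{\pi\text{ uniform}}\big[T_\lambda(\pi)\le H_\lambda/m\big]=(eK/m)^{-\Theta(m)},$$
where the supremum is over models that are not all equal.

*Proof.* See Appendix B.3. ∎

When $K$ is a power of two, this covers every scale from a constant up to $K$. The upper bound needs no divisibility assumption.

## 4 Utility-Privacy Trade-off Analysis

### 4.1 Utility Analysis

A *spectral rule* takes a thin SVD of each noisy slice $F_j(W',\pi)$ and replaces its singular values by arbitrary real numbers. It then inverts the transform to obtain estimates $\hat W_k$. The new singular values may depend on all the uploads and even on the true models.

This class contains FedAvg, hard truncation and weighted thresholding. It also contains FedCEO, which applies the soft threshold $\mathrm{SVT}_\lambda:\sigma\mapsto(\sigma-\lambda)_+$. In the normalization of Li et al. (2025), that threshold is $\sqrt K\lambda$. We measure utility by the risk
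$$R(\pi)=\frac1K\sum_k\mathbb E\|\hat W_k-W_k\|^2 .$$

**Theorem 4.1 (Utility of spectral rules).** Let $\lambda=5s\sqrt n$ and $B_\lambda=\phi_{\lambda/\sqrt K}(\bar W)$. In every fixed order, every spectral rule satisfies
$$R(\pi)\ge c\,\big(B_\lambda+T_\lambda(\pi)\big).$$
FedCEO with threshold $\lambda$ satisfies
$$R(\pi)\le13\big(B_\lambda+T_\lambda(\pi)+s^2e^{-n}\big).$$

*Proof.* See Appendix B.4. ∎

The upper bound is a standard type of oracle inequality (Koltchinskii et al., 2011). The lower bound shows that no tuning of the shrinkage can make up for a bad order. Both bounds extend by averaging to random orders that are independent of the noise $(G_k)$.

### 4.2 Privacy Analysis

A server could ask the clients for information in order to sort them, but this information must also be protected. Suppose the clients arrive in a uniformly random sequence. An *ordering rule* reads their datasets in that sequence and assigns a position to each arrival.

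**Theorem 4.2 (Private ordering).** If the ordering rule is $(\epsilon,\delta)$-DP and $(1+e^\epsilon)\delta\le1/4$, then for all models and all $\lambda>0$,
$$\mathbb E\,T_\lambda(\pi)\ge c\,e^{-8\epsilon}H_\lambda .$$
Conversely, for each even $K$ and $\lambda>0$, there are models with $H_\lambda>0$ and an $(\epsilon,0)$-DP ordering rule such that
$$\mathbb E\,T_\lambda(\pi)\le\big(8e^{-\epsilon}+1/K\big)H_\lambda .$$

*Proof.* See Appendix B.5. ∎

So a large gain $m$ requires $\epsilon=\Omega(\log m)$, even if a trusted curator does the sorting.

### 4.3 Limits to Improving the Trade-off

For clipped updates, the threshold of Theorem 4.1 satisfies $\lambda^2=50nC^2/\rho$. Write $H(\rho)$ and $B(\rho)$ for the corresponding $H_\lambda$ and $B_\lambda$. Let $H_\infty=\frac1K\sum_k\|X_k\|^2\le C^2$ be the heterogeneity of the clients.

**Corollary 4.3.** Let $\pi\sim\mu$ be independent of the noise, with $\mathrm{KL}(\mu)\le c_0\Lambda_m$. Every spectral rule satisfies
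$$\mathbb E\,R(\pi)\ge c\,\big(B(\rho)+H(m\rho)\big).$$
If $m\rho H_\infty\le50nC^2$, then $H(m\rho)=H_\infty$.

*Proof.* Combine Theorems 3.1(b) and 4.1. Under the last condition, any nonzero projection in Definition 2.2 costs at least $\lambda^2/m\ge H_\infty$, so $P=Q=0$ is optimal. ∎

Up to constants and the term $s^2e^{-n}$, FedCEO attains this bound for all models when $m=1$. For even divisors $m$ of $K$, it attains the bound on the models of Proposition 3.3 using at most $2\Lambda_m$ nats.

For comparison, the server could send every client the thresholded average $\mathrm{SVT}_{\lambda/\sqrt K}(\frac1K\sum_kW'_k)$. By Appendix B.4, its risk is at most $H_\infty+13(B(\rho)+s^2e^{-n})$. When $m\rho\le50n$, no spectral rule improves on this by more than a constant factor, apart from the exponentially small term. With FedCEO's noise multiplier $\sigma$, for which $s=\sigma C/\sqrt K$, the condition reads $mK\le25\sigma^2n$.

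**Summary.** Spending $\Theta(m\log(eK/m))$ nats on the order can do as much for personalization as multiplying the privacy budget $\rho$ by $m$. Up to constants, it can never do more.

## 5 Conclusion

The T-tSVD can exploit relations among clients beyond shared subspaces, but only when those relations are written into the order. We have determined, up to constants, how much information this takes. The results concern the squared parameter error of one server step. Our constants are far from optimized, so the results describe scaling and do not predict test accuracy for a small cohort. Two questions remain open: the exact coefficient of $\epsilon$ in Theorem 4.2, and the risk of orders computed from the same noisy uploads that are then denoised.

## A More on Preliminaries

### A.1 Relative Entropy

Let $p,u$ be distributions on a finite set, and let $\kappa=\mathrm{KL}(p\|u)$. We use Pinsker's inequality, $\mathrm{TV}(p,u)\le\sqrt{\kappa/2}$. We also use the following consequence of data processing, valid for every set $\mathcal S$ with $0<u(\mathcal S)<1$:
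$$p(\mathcal S)\le\frac{\kappa+\log2}{\log(1/u(\mathcal S))}.\tag{3}$$

### A.2 Operator Scaling

**Lemma A.1.** For every $\theta>0$ there are real matrices $S_1,S_2$ of operator norm at most $1$ such that $Y_k=S_1X_kS_2/(\theta\sqrt K)$ satisfy
$$\sum_kY_k=0,\qquad\sum_kY_kY_k^*\preceq I,\qquad\sum_kY_k^*Y_k\preceq I,\tag{4}$$
and $V:=\sum_k\|Y_k\|^2\ge H_\theta/(8\theta^2)$.

*Proof.* Put $\tilde X_k=X_k/(\theta\sqrt K)$. Consider pairs of real symmetric matrices with $0\preceq U_1\preceq I_d$ and $0\preceq U_2\preceq I_h$. The continuous map
$$(U_1,U_2)\mapsto\Big(\big(I+\textstyle\sum_k\tilde X_kU_2\tilde X_k^*\big)^{-1},\ \big(I+\sum_k\tilde X_k^*U_1\tilde X_k\big)^{-1}\Big)$$
sends this compact convex set to itself. By Brouwer's theorem it has a fixed point, whose components are positive definite. Set $S_i=U_i^{1/2}$. Then
$$\sum_kY_kY_k^*=S_1(U_1^{-1}-I)S_1=I-U_1,$$
and likewise $\sum_kY_k^*Y_k=I-U_2$. Since $\sum_kX_k=0$, this proves (4). It also gives $V=\operatorname{tr}(I-U_1)=\operatorname{tr}(I-U_2)$.

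Let $P$ and $Q$ project onto the eigenspaces of $U_1$ and $U_2$ with eigenvalues below $1/2$. Each has rank at most $2V$. Moreover,
$$P^\perp\tilde X_kQ^\perp=(P^\perp S_1^{-1})\,Y_k\,(S_2^{-1}Q^\perp),$$
and both outer factors have operator norm at most $\sqrt2$. Hence $H_\theta/\theta^2\le2V+2V+4V$. ∎

## B Proofs of Main Theory

### B.1 Proof of Theorem 3.1 (Cost of a Good Order)

**Part (a).** Write $F_j=F_j(X,\pi)$. The matrix $F_j-P^\perp F_jQ^\perp$ has rank at most $\operatorname{rank}P+\operatorname{rank}Q$. Apply (1), average over $j$ and use Parseval's identity to get $T_\lambda(\pi)\le H_\lambda$.

For the other bound, let $L_j$ attain the minimum in (1) for $F_j$. We can choose $L_{-j}=\overline{L_j}$, so the sum of the column spaces of the $L_j$ is closed under conjugation. Its orthogonal projection $P$ is therefore real. We have $\operatorname{rank}P\le\sum_j\operatorname{rank}L_j$ and $\|P^\perp F_j\|\le\|F_j-L_j\|$. Taking $Q=0$ gives $H_{\lambda/\sqrt K}\le T_\lambda(\pi)$.

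**Setup for part (b).** Apply Lemma A.1 with $\theta=\lambda/\sqrt m$. We may assume $V>0$. Relabel the clients so that $v_k:=\|Y_k\|^2$ is nonincreasing. This does not change $\mathrm{KL}(\mu)$.

Let $j$ be uniform on $\mathbb Z_K$ and independent of $\pi\sim\mu$. Put
$$M=\sum_k\omega^{j\pi(k)}Y_k=S_1F_jS_2/\theta .$$
Then $\mathbb E\|M\|^2=V$. Multiplication by contractions does not increase singular values, so
$$\mathbb E\,T_\lambda(\pi)\ge\theta^2\,\mathbb E\,\phi_{\sqrt m}(M).\tag{5}$$
By Lemma A.1, it suffices to show $\mathbb E\phi_{\sqrt m}(M)\ge cV$.

Let $p_k$ be the conditional law of $\pi(k)$ given $\pi(1),\dots,\pi(k-1)$. It is supported on the free positions $\{\pi(l):l\ge k\}$. Let $u_k$ be the uniform law on these positions, and set $p_k=u_k$ on histories of probability zero. Define
$$e_k=\sum_{l\ge k}p_k(\pi(l))\,\|Y_k-Y_l\|^2,\qquad\mathcal E=\sum_k\mathbb E\,e_k .$$
Thus $e_k$ compares client $k$ with the occupant of another position that client $k$ might have taken.

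**Lemma B.1.** For every distribution $\mu$, we have $\mathbb E\,\phi_1(M)\ge V\,\big(\mathcal E/(8V)\big)^4$.

*Proof.* Define the martingale part of $M$ by
$$Z=\sum_k\xi_kY_k,\qquad\xi_k=\omega^{j\pi(k)}-\sum_bp_k(b)\,\omega^{jb}.$$
We show that $Z$ is correlated with $M$ and has a small fourth moment.

*Correlation.* Fix $\pi$ and average over $j$. Orthogonality of characters gives
$$\mathbb E_j\langle Z,M\rangle=\sum_k\sum_{l\ge k}p_k(\pi(l))\big(v_k-\langle Y_k,Y_l\rangle\big).$$
For $l\ge k$ we have $v_l\le v_k$, and hence $v_k-\langle Y_k,Y_l\rangle\ge\frac12\|Y_k-Y_l\|^2$. Therefore
$$\mathbb E\langle Z,M\rangle\ge\mathcal E/2.\tag{6}$$

*Moments.* Fix $j$. Given the past, $\xi_k$ has mean zero and second absolute moment at most $1$. Since $|\xi_k|\le2$, its fourth absolute moment is at most $4$. In particular $\mathbb E\|Z\|^2\le V$. Put
$$\Delta_k=\begin{pmatrix}0&\xi_kY_k\\ \bar\xi_kY_k^*&0\end{pmatrix},\qquad\Sigma_k=\begin{pmatrix}Y_kY_k^*&0\\0&Y_k^*Y_k\end{pmatrix}.$$
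Then $\Delta_k^2=|\xi_k|^2\Sigma_k$, $\operatorname{tr}\Sigma_k=2v_k$ and $\sum_k\Sigma_k\preceq I$.

For Hermitian $U$ and $\Delta$, Cauchy–Schwarz gives $\operatorname{tr}(U\Delta)^2\le\operatorname{tr}U^2\Delta^2$ and $2\operatorname{tr}U\Delta^3\le\operatorname{tr}U^2\Delta^2+\operatorname{tr}\Delta^4$. Expanding the fourth power,
$$\operatorname{tr}(U+\Delta)^4\le\operatorname{tr}U^4+4\operatorname{tr}U^3\Delta+8\operatorname{tr}U^2\Delta^2+3\operatorname{tr}\Delta^4 .$$
Take $U=\sum_{l<k}\Delta_l$ and $\Delta=\Delta_k$. The linear term has mean zero, and $\mathbb E\,U^2\preceq\sum_{l<k}\Sigma_l\preceq I$. So the expected increment is at most
$$8\operatorname{tr}\Sigma_k+12\operatorname{tr}\Sigma_k^2\le40v_k .$$
The trace of the fourth power of $\sum_k\Delta_k$ is $2\|Z\|_{S_4}^4$, where $\|\cdot\|_{S_4}$ is the Schatten 4-norm. Summing over $k$ gives $\mathbb E\|Z\|_{S_4}^4\le20V$.

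*Conclusion.* Let $t=\mathbb E\phi_1(M)\le V$. Let $P$ project onto the left singular vectors of $M$ with singular value above $1$, so that $\phi_1(M)=\operatorname{rank}P+\|P^\perp M\|^2$. We have
$$\langle Z,M\rangle\le\|PZ\|\,\|M\|+\|Z\|\,\|P^\perp M\|,\tag{7}$$
and $\|PZ\|\le(\operatorname{rank}P)^{1/4}\|Z\|_{S_4}$. By (6) and Hölder's inequality,
$$\mathcal E/2\le t^{1/4}(20V)^{1/4}V^{1/2}+V^{1/2}t^{1/2}\le4\,t^{1/4}V^{3/4}.\qquad∎$$

**Lemma B.2.** If $\sum_{k\le m}v_k<V/8$ and $\mathrm{KL}(\mu)\le\Lambda_m/4096$, then $\mathcal E\ge V/192$.

*Proof.* Let $\kappa_k=\mathrm{KL}(p_k\|u_k)$. The chain rule gives $\sum_k\mathbb E\kappa_k=\mathrm{KL}(\mu)$. Put
$$g_k=\frac1K\sum_{l\ge k}\|Y_k-Y_l\|^2\le4v_k .$$
Since $\sum_kY_k=0$,
$$\sum_kg_k=\frac1K\sum_{k<l}\|Y_k-Y_l\|^2=V.\tag{8}$$
The first hypothesis now gives $\sum_{k>m}g_k\ge V/2$. We claim that, for each $k>m$ and each realization of $\pi$,
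$$24e_k\ge g_k-\frac{v_k}4-\frac{512\,V\kappa_k}{\Lambda_m}.\tag{9}$$
Let $x=Kv_k/V$. Since $kv_k\le V$, we have $x\le K/k\le K/m$.

*Case $x\le64$.* Consider the function $\pi(l)\mapsto\|Y_k-Y_l\|^2$ on the free positions. It takes values in $[0,4v_k]$. Its $p_k$-mean is $e_k$, and its $u_k$-mean is at least $g_k$. Pinsker's inequality and $\sqrt{8\kappa_k}\le\frac14+8\kappa_k$ give
$$e_k\ge g_k-v_k\sqrt{8\kappa_k}\ge g_k-\frac{v_k}4-8v_k\kappa_k .$$
Here $v_k\le64V/K\le64V/\Lambda_m$. As $24e_k\ge e_k$, this proves (9).

*Case $x>64$.* Now $k<K/64$, so at least $K/2$ positions are free. Let
$$\mathcal S=\{\pi(l):l\ge k,\ v_l\ge v_k/4\}.$$
This nonempty set has at most $4V/v_k=4K/x$ elements, so $u_k(\mathcal S)\le8/x$. It depends on positions not yet revealed, but (3) holds for all sets at once. Since $\log(x/8)\ge\max\{\log8,\frac12\log x\}$,
$$p_k(\mathcal S)\le\frac13+\frac{2\kappa_k}{\log x}.$$
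If $l\ge k$ and $\pi(l)\notin\mathcal S$, then $\|Y_l\|<\|Y_k\|/2$, and so $\|Y_k-Y_l\|^2\ge v_k/4$. Thus $e_k\ge\frac{v_k}4(1-p_k(\mathcal S))$, and
$$24e_k\ge4v_k-\frac{12v_k\kappa_k}{\log x}.$$
The function $x/\log x$ increases on $[e,\infty)$, and $x\le eK/m$. Hence
$$\frac{v_k}{\log x}=\frac VK\cdot\frac x{\log x}\le\frac{eV}{\Lambda_m}.$$
Together with $4v_k\ge g_k$, this proves (9).

Sum (9) over $k>m$ and take expectations. The omitted $e_k$ are nonnegative, so $24\mathcal E\ge V/2-V/4-V/8=V/8$. ∎

**Part (b).** Take $c_0=1/4096$. If $\sum_{k\le m}v_k<V/8$, the two lemmas give
$$\mathbb E\phi_{\sqrt m}(M)\ge\mathbb E\phi_1(M)\ge V/1536^4 .$$

Otherwise, use the test matrix $Z=\sum_{k\le m}\omega^{j\pi(k)}Y_k$. By (4) and Cauchy–Schwarz, $\|Z\|_{\rm op}\le\sqrt m$. By orthogonality of characters,
$$\mathbb E\langle Z,M\rangle=\mathbb E\|Z\|^2=\sum_{k\le m}v_k\in[V/8,V].$$
Let $P$ project onto the left singular vectors of $M$ with singular value above $\sqrt m$. Inequality (7) holds for any projection, and now $\|PZ\|^2\le m\operatorname{rank}P$. Therefore
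$$\langle Z,M\rangle\le\phi_{\sqrt m}(M)^{1/2}\big(\|M\|^2+\|Z\|^2\big)^{1/2}.$$
Taking expectations gives $V/8\le(2V\,\mathbb E\phi_{\sqrt m}(M))^{1/2}$, so $\mathbb E\phi_{\sqrt m}(M)\ge V/128$.

In both cases, (5) and Lemma A.1 prove (b) with $c_1=1/(8\cdot1536^4)$.

**Part (c).** Suppose the set of orders in question had density greater than $e^{-c_0\Lambda_m}$. The uniform distribution $\mu$ on it would satisfy $\mathrm{KL}(\mu)\le c_0\Lambda_m$ and $\mathbb E_\mu T_\lambda<c_1H_{\lambda/\sqrt m}$. This contradicts (b). ∎

### B.2 Proof of Corollary 3.2

Let $\tilde T_\lambda(\pi)=\frac1K\sum_j\phi_\lambda(F_j(W,\pi))$. It differs from $T_\lambda(\pi)$ by the term $j=0$, which is independent of the order and nondecreasing in $\lambda$. Suppose $\mathrm{KL}(\mu)\le c_0\Lambda_m$. By Theorem 3.1(a) and (b), for every $\lambda$ and every order $\pi'$,
$$\mathbb E_\mu\tilde T_\lambda\ge c_1\tilde T_{\lambda/\sqrt m}(\pi').$$
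For $0<p<2$, integrate this inequality using
$$\int_0^\infty\min\{\sigma^2,\lambda^2/m\}\,\lambda^{p-3}\,d\lambda=\Big(\frac1p+\frac1{2-p}\Big)m^{p/2-1}\sigma^p .\tag{10}$$
For $p=0$, divide it by $\lambda^2$ and let $\lambda\to0$. In both cases $\mathbb E_\mu N_p\ge c_1m^{p/2-1}N_p(\pi')$. The argument for part (c) completes the proof. ∎

### B.3 Proof of Proposition 3.3

Here $\bar W=0$, and (1) gives $H_\lambda=\phi_\lambda(\sqrt{m/K}\,A)$. Consider the orders that put the copies of $A$ at the even multiples of $K/m$ and the copies of $-A$ at the odd multiples. Their density is
$$\Big[\binom Km\binom m{m/2}\Big]^{-1}\ge(2eK/m)^{-m}\ge(eK/m)^{-2m}.$$
In such an order, $F_j=mA/\sqrt K$ if $j\equiv m/2\pmod m$, and $F_j=0$ otherwise. Thus
$$T_\lambda(\pi)=\frac1m\,\phi_\lambda\big(mA/\sqrt K\big)=H_{\lambda/\sqrt m}.$$

Theorem 3.1(b), applied with parameters $1$ and $\lambda/\sqrt m$, bounds the right side by $c_1^{-1}\mathbb E_{\rm unif}T_{\lambda/\sqrt m}$. Integrating with (10), or taking the limit for $p=0$, gives the claim about $N_p$.

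For the last assertion, take $A$ of rank one with $\sqrt{m/K}\,\|A\|\ge\lambda$. Then $T_\lambda(\pi)=H_\lambda/m$ in these orders, which gives the lower bound. For the upper bound, let $m'=\lfloor c_1m/2\rfloor\ge c_1m/4$. Models that are not all equal have $H_\lambda>0$, so (2) gives $H_\lambda/m<c_1H_{\lambda/\sqrt{m'}}$. Apply Theorem 3.1(c) with $m'$, and note that $\Lambda_{m'}\ge(c_1/4)\Lambda_m$. ∎

### B.4 Proof of Theorem 4.1 (Utility of Spectral Rules)

By Parseval's identity, $R(\pi)$ is the average error over the slices. Also,
$$\frac1K\sum_j\phi_\lambda\big(F_j(W,\pi)\big)=B_\lambda+T_\lambda(\pi).$$
So it suffices to treat one slice. Rescale to $s=1$, and write the noisy slice as $M'=M+G$.

If $2j\equiv0\pmod K$, then $M$ is real and $G$ is standard real Gaussian. Otherwise $G$ is standard complex Gaussian, with $\mathbb E|G_{ab}|^2=1$. In both cases $\mathbb E\|G\|_{\rm op}\le3\sqrt n$, and Gaussian concentration gives
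$$\Pr\big[\|G\|_{\rm op}>3\sqrt n+t\big]\le e^{-t^2/2}.\tag{11}$$

**Upper bound.** Let $L$, of rank $r$, attain the minimum in (1). Write $G=G_1+G_2$ with $G_2=\mathrm{SVT}_\lambda(G)$, so that $\|G_1\|_{\rm op}\le\lambda$.

By Weyl's inequality, $\mathrm{SVT}_\lambda(L+G_1)$ has rank at most $r$. Its difference from $L$ has rank at most $2r$ and operator norm at most $2\lambda$. As a proximal map, $\mathrm{SVT}_\lambda$ is nonexpansive. Therefore
$$\|\mathrm{SVT}_\lambda(M')-M\|\le2\lambda\sqrt{2r}+2\|M-L\|+\|G_2\| .$$
The square of the right side is at most $13(\phi_\lambda(M)+\|G_2\|^2)$. With $\lambda=5\sqrt n$, (11) gives
$$\mathbb E\|G_2\|^2\le n\int_0^\infty2t\,e^{-(2\sqrt n+t)^2/2}\,dt\le2ne^{-2n}\le e^{-n}.$$

**Lower bound.** Taking adjoints if needed, assume $n=d\ge h$. By invariance of $G$, assume $M$ is rectangular diagonal with entries $\sigma_1\ge\dots\ge\sigma_h\ge0$.

The output $\hat M$ of a spectral rule makes $\hat MM'^*$ Hermitian. So for every skew-Hermitian $\Omega$ we have $\langle\Omega M',\hat M\rangle=0$. Likewise $\langle\Omega M,M\rangle=0$. Hence
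$$\langle\Omega M',\hat M-M\rangle=\langle G,\Omega M\rangle.\tag{12}$$
This identity holds pointwise, so $\Omega$ may depend on $G$.

Put $\alpha_i=\sigma_i/(\sigma_i^2+n)$. For $i\le h$ and $i<a\le n$, set $\Omega_{ai}=\alpha_iG_{ai}$ and $\Omega_{ia}=-\overline{\Omega_{ai}}$. Let all other entries be zero. Independence of the entries of $G$ gives
$$\mathbb E\langle G,\Omega M\rangle=J:=\sum_{i\le h}(n-i)\frac{\sigma_i^2}{\sigma_i^2+n}.$$
Since the $\sigma_i$ are nonincreasing,
$$\mathbb E\|\Omega M\|^2\le2\sum_i(n-i)\alpha_i^2\sigma_i^2 .$$
By Cauchy–Schwarz and (11), $\mathbb E\big[|G_{ai}|^2\|G\|_{\rm op}^2\big]\le C'n$. Thus
$$\mathbb E\|\Omega G\|^2\le\mathbb E\big[\|\Omega\|^2\|G\|_{\rm op}^2\big]\le C'n\sum_i(n-i)\alpha_i^2 .$$
Together these give $\mathbb E\|\Omega M'\|^2\le C'J$. Applying Cauchy–Schwarz to (12) yields $\mathbb E\|\hat M-M\|^2\ge J/C'$.

Both factors in the sum defining $J$ are nonincreasing in $i$. The average of $n-i$ over $i\le h$ is at least $(n-1)/2\ge n/4$. Chebyshev's sum inequality therefore gives
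$$J\ge\frac14\sum_i\frac{n\sigma_i^2}{\sigma_i^2+n}\ge\frac18\,\phi_{\sqrt n}(M)\ge\frac1{200}\,\phi_\lambda(M).\qquad∎$$

### B.5 Proof of Theorem 4.2 (Private Ordering)

**Lower bound.** Use the setup of Appendix B.1 with $m=1$. Let $D$ be the list of datasets and $\tau$ the uniform arrival sequence. The resulting order is $\pi=\mathcal A(D\circ\tau)\circ\tau^{-1}$.

Fix $k<l$, and let $t$ be the transposition of $k$ and $l$. The permutation $\tau'=t\circ\tau$ is also uniform, and
$$\pi\circ t=\mathcal A(D\circ t\circ\tau')\circ\tau'^{-1}.$$
The lists $D\circ t\circ\tau'$ and $D\circ\tau'$ differ in at most two entries. Apply the DP inequality twice and average over $\tau'$. For every set $\mathcal S$ of orders, this gives
$$\Pr[\pi\circ t\in\mathcal S]\le e^{2\epsilon}\Pr[\pi\in\mathcal S]+(1+e^\epsilon)\delta .$$

Take $\mathcal S=\{\pi:p_k(\pi(l))>1/(2K)\}$. The transposition does not move the first $k-1$ clients, so it does not change $p_k$. Hence $\pi\circ t\in\mathcal S$ exactly when $p_k(\pi(k))>1/(2K)$. This event has probability at least $1/2$, because $\pi(k)$ has conditional law $p_k$ on at most $K$ points. It follows that $\Pr[\pi\in\mathcal S]\ge e^{-2\epsilon}/4$, and so
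$$\mathbb E\,p_k(\pi(l))\ge\frac{e^{-2\epsilon}}{8K}.$$
By (8), $\mathcal E\ge e^{-2\epsilon}V/8$. Lemma B.1, inequality (5) and Lemma A.1 now give $\mathbb E\,T_\lambda(\pi)\ge2^{-27}e^{-8\epsilon}H_\lambda$.

**Upper bound.** Let $A$ have rank one with $\|A\|=\lambda$. Give $A$ to half of the clients and $-A$ to the others, so that $H_\lambda=\lambda^2$.

Each client reports whether $\langle W_k,A\rangle>0$, flipping its answer with probability $1/(1+e^\epsilon)$. The server gives even positions to positive reports and odd positions to negative reports, as far as possible. This rule is $(\epsilon,0)$-DP.

If $f$ answers are flipped, at most $2f$ clients receive a position of the wrong parity. So $X_k=(-1)^{\pi(k)}A+E_k$, where $\sum_k\|E_k\|^2\le8f\lambda^2$. The alternating part has a single nonzero Fourier slice, which has rank one. By (1) and Parseval's identity,
$$T_\lambda(\pi)\le(1+8f)\lambda^2/K .$$
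Since $\mathbb Ef\le Ke^{-\epsilon}$, the claim follows. ∎
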